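# Exponential Recombination: One Random Convex Program Attains the Optimal Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Greedy Recombination Interpolation Method (GRIM) sparsifies a positive combination of features through many randomised recombinations, each exact on a few of the data. We ask what happens if one recombines only once, on all the data, and spends the error tolerance in that step. We give the features independent exponential costs and take the cheapest admissible reweighting. For every family of data, this attains the best sparsity that any method can guarantee, up to absolute constant factors in size and tolerance. Imposing $m$ further conditions exactly costs $O(m)$ features. The theorem covers absolute errors in every Banach space, as well as relative errors. In particular, a single semidefinite program yields linear-size spectral sparsifiers. For kernel quadrature we obtain a bound with small explicit constants.

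## 1. Introduction

A basic problem of sparse approximation is to replace a long sum $\varphi=\sum_{i=1}^N a_if_i$ of *features* by a short one that agrees with it, to within $\varepsilon$, on a set $\Sigma$ of linear functionals called the *data*. LASSO approaches this by minimising an $\ell^1$-norm. Recombination [LL12] instead moves to a vertex of the polytope of non-negative weights that preserve the total mass and match some chosen data exactly.

Lyons and McLeod's GRIM [LM22] alternates recombination with a greedy choice of the data to be matched. In their first experiment LASSO needs at least five times as many features as GRIM.

Three details of their paper suggest a question. Recombination is allowed an error, which is treated as a numerical defect. The equations are shuffled, so the vertex returned is random. Finally, their complexity analysis mentions a single recombination on all of $\Sigma$, which may retain $\#\Sigma+1$ features. Suppose that this single step is allowed the whole error $\varepsilon$, so that it chooses among the vertices of the polytope of *all* admissible approximations.

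*Can a random vertex of this polytope be drawn so that it is as sparse as the data permit?*

We show that it can. It suffices to minimise $\sum_i\xi_ib_i/a_i$ over the admissible weights $b$, where the $\xi_i$ are independent standard exponential variables. The objective does not depend on the data.

The closest earlier work is that of Eldan and Singh [ES18], who optimise a random linear functional over a convex subset of a cube. This fixes a constant fraction of the coordinates. Sparsifiers are built from such partial colourings over logarithmically many rounds, with the errors added together [RR20, RR26]. The general bounds for vector balancing [DNTT18] and for the approximate Carathéodory problem [RR22] likewise involve a sum over scales, which can cost a logarithm. Friedland [Fri26] obtains spectral sparsifiers with exact linear constraints by minimising a non-convex objective. Weights $1/a_i$ and random weights appear in the adaptive [Zou06] and randomised [MB10] LASSO, where the aim is to recover a signal that is already sparse.

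To our knowledge, no efficient method was known to be optimal up to constants for arbitrary data. We also know of no earlier single convex program that produces linear-size spectral sparsifiers.

Our proof borrows several ideas. The use of memorylessness follows Dyer, Frieze and McDiarmid [DFM86]. The pigeonhole argument in Lemma 4.5 is in the style of Beck [Bec81]. Lemma 4.8 bounds a variant of Shtarkov's sum [Sht87] by sample compression [LW86]. The one substantial external ingredient is an entropy bound of Mendelson and Vershynin [MV03].

Section 2 fixes the framework and Section 3 states the algorithm. Section 4 contains the main theorem and its proof. Section 5 treats three examples.

## 2. Mathematical Framework & Motivation

Write $[N]=\{1,\dots,N\}$. A *test* is a pair $(\sigma,\tau)\in\mathbb R^N\times\mathbb R^N_{\ge0}$, consisting of a datum and its tolerance. Fix a family $\mathcal T$ of tests, possibly infinite, such that
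$$(\sigma,\tau)\in\mathcal T\implies(\tau,\tau)\in\mathcal T.\tag{2.1}$$
Given $a,b\in\mathbb R^N_{\ge0}$ and $\rho>0$, we call $b$ a *$\rho$-approximation* of $a$ if $\operatorname{supp}b\subset\operatorname{supp}a$ and
$$|\langle\sigma,b-a\rangle|\le\rho\,\langle\tau,a\rangle\qquad\text{for every }(\sigma,\tau)\in\mathcal T.$$
The *optimal sparsity* $s(\rho)$ is the least integer $s\ge1$ such that every $a\in\mathbb R^N_{\ge0}$ has a $\rho$-approximation with at most $s$ non-zero entries. It is the best guarantee available to any method, however expensive.

Two cases motivate these definitions.

**Absolute error.** In [LM22] the features lie in a Banach space $X$, and $\Sigma\subset X^*$. After changing signs and rescaling, the features have unit norm and the weights are positive with sum one. Identify $\sigma\in\Sigma$ with $(\sigma(f_i))_{i\le N}$. Take the tests $(\sigma,\varepsilon\mathbf 1)$, together with the mass test $(\mathbf 1,0)$. A $\rho$-approximation is then a convex combination within $\rho\varepsilon$ of $\varphi$ on $\Sigma$.

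**Relative error.** Let $\Sigma\subset\mathbb R^N_{\ge0}$ and $0<\varepsilon\le1$, and take the tests $(\sigma,\varepsilon\sigma)$. A $\rho$-approximation preserves every $\langle\sigma,a\rangle$ up to a factor $1\pm\rho\varepsilon$. This is the usual setting for sparsifiers and coresets.

In both cases the extra tests required by (2.1) are implied by those listed, so we include them without comment.

## 3. The Exponential Recombination Algorithm

The input consists of $\mathcal T$, weights $a_1,\dots,a_N>0$, and an $m\times N$ matrix $A$ of conditions to be matched exactly. We allow $m=0$.

**Exponential Recombination**

(A) Draw independent exponential variables $\xi_1,\dots,\xi_N$ of mean one.

(B) Return the minimiser $b$ of $\sum_i\xi_ib_i/a_i$ among the $1$-approximations of $a$ that satisfy $Ab=Aa$.

The feasible set is closed and convex and contains $a$. The costs are positive, so a minimiser exists. The minimum value is concave in $\xi$, hence differentiable almost everywhere, and every minimiser gives a supergradient. Thus $b$ is almost surely unique.

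In the setting of GRIM, Step (B) is a linear program with $N$ non-negative variables and $2\#\Sigma+m+1$ constraints. It can be solved by repeatedly adding the most violated datum, as in GRIM's extension step, while keeping $\xi$ fixed.

## 4. Sparsity Analysis

### 4.1. Notation and Conventions

Replace $b_i$ by $b_i/a_i$ and rescale the tests and $A$ accordingly. This leaves $s(\rho)$ unchanged, so in the proofs we assume $a=\mathbf 1$. Step (B) then minimises $\langle\xi,b\rangle$ over the $b\ge0$ with $b-\mathbf 1\in K$, where
$$K:=\{c\in\mathbb R^N: Ac=0\text{ and }|\langle\sigma,c\rangle|\le\langle\tau,\mathbf 1\rangle\text{ for all }(\sigma,\tau)\in\mathcal T\}.$$
Define the compact symmetric convex set
$$U:=\{h\in\mathbb R^N:\|h\|_1\le2\text{ and }\langle h,c\rangle\le1\text{ for all }c\in K\}.$$
Let $H$ be the closed convex hull of $0$ and the vectors $\tau/\langle\tau,\mathbf 1\rangle$, taken over the tests with $\tau\ne0$. Elements of $H$ are non-negative with $\ell^1$-norm at most one. By (2.1), $H\subset U$.

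For $x\in[N]^k$ put
$$U_x:=\{(h(x_t))_{t\le k}:h\in U\},\qquad V_k:=\sum_{x\in[N]^k}\operatorname{vol}_k(U_x),$$
and
$$M(x):=\max_{h\in U,\ p\in H}\ \prod_{t=1}^k\big(|h(x_t)|+p(x_t)\big),\qquad\Phi_k:=\sum_{x\in[N]^k}M(x).$$
When $M(x)>0$ we fix a maximising pair $(h_x,p_x)$ and set $w_t(x):=|h_x(x_t)|+p_x(x_t)$.

A pair $(x,w)\in[N]^k\times\mathbb R^k_{>0}$ is *balanced* if $\sum_tp(x_t)/w_t\le k$ for all $p\in H$. We write
$$B(x,w):=\{(h(x_t)/w_t)_{t\le k}:h\in U\}.$$
This set *shatters* $T\subset[k]$ at scale $\gamma>0$ if, for each $\epsilon\in\{\pm1\}^T$, it contains a vector $g$ with $\epsilon_tg_t\ge\gamma$ for all $t\in T$. Throughout, $\delta:=2^{-95}$.

### 4.2. Main Theoretical Result

**Theorem 4.1 (Optimal Sparsity).** *There is an absolute constant $C\ge1$ with the following property. For every family of tests satisfying (2.1), every $a\in\mathbb R^N_{>0}$ and every $m\times N$ matrix $A$, the output $b$ of Exponential Recombination satisfies*
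$$\mathbb P(\#\operatorname{supp}b\ge k)\le2^{-k}\qquad\text{for every integer }k\ge C\big(s(1/C)+m\big).$$

**Remark 4.2.** No method can guarantee fewer than $s(1)$ features, so the theorem is optimal up to $C$ for each family of tests. The comparison is with the best guarantee over all weights. We make no claim about the sparsest approximation of an individual target. The constant produced by the proof is very large, although Proposition 5.1 shows that it need not be so in applications.

**Remark 4.3.** In the absolute case, let $N_{\rm G}(\varepsilon)$ be the bound on the number of steps of GRIM with exact recombination from [LM22, Theorem 6.2]. That theorem applies to every convex combination of the features, so $s(\rho)\le N_{\rm G}(\rho\varepsilon)+1$. Hence one linear program recovers GRIM's guarantee up to constants. Section 5 shows that it can be arbitrarily better than every run of GRIM.

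### 4.3. Supplementary Lemmata

We first reduce the theorem to an estimate for volumes.

**Lemma 4.4 (Support Probability).** *For every $k\ge1$ we have $\mathbb P(\#\operatorname{supp}b\ge k)\le\sum_{j\ge k}V_j$.*

*Proof.* Dual solutions of Step (B) need not be unique, so we smooth the problem. For $\eta>0$ let $b^\eta$ minimise
$$\langle\xi,z\rangle+\frac1{2\eta}\operatorname{dist}(z-\mathbf 1,K)^2\qquad\text{over }z\ge0,$$
where the distance is Euclidean. As in Section 3, the minimiser exists and is almost surely unique. Let $\Pi$ be the nearest-point projection onto $K$, and put
$$c:=b^\eta-\mathbf 1,\qquad h:=(\Pi c-c)/\eta,\qquad S:=\operatorname{supp}b^\eta.$$
The optimality conditions say that $h\le\xi$, with equality on $S$.

Since $-h$ is an outer normal to $K$ at $\Pi c=c+\eta h$,
$$0\le\sup_{z\in K}\langle-h,z\rangle=\langle h,\mathbf 1\rangle-\langle\xi,b^\eta\rangle-\eta\|h\|_2^2\le\langle h,\mathbf 1\rangle.$$
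With $\lambda:=\sum_ih(i)_+$, this gives $\|h\|_1\le2\lambda$. As $K$ is symmetric, it also gives $h\in\lambda U$.

Next, the whole vector $h$ is determined by $S$ and $\xi|_S$. Indeed, suppose two cost vectors agree on $S$ and both give support $S$. Denote the second set of quantities by primes. The map $c\mapsto c-\Pi c$ is firmly non-expansive, so
$$\eta\|h-h'\|_2^2\le-\langle h-h',c-c'\rangle=0,$$
because $c-c'$ vanishes off $S$ and $h-h'$ vanishes on $S$.

Fix a set $S$ of size $j\ge1$, and let $U_S$ be the projection of $U$ onto $\mathbb R^S$. Condition on $\xi|_S=y$. If the support can equal $S$, then $y$ determines $h$. The support can then equal $S$ only if $\xi_i\ge h(i)$ for all $i\notin S$, which has probability $\exp(-\sum_{i\notin S}h(i)_+)$. Multiplying by the density $\exp(-\sum_{i\in S}y_i)$ gives $e^{-\lambda}$. Since $y\in\lambda U_S$, the gauge of $U_S$ satisfies $\|y\|_{U_S}\le\lambda$. Therefore
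$$\mathbb P(\operatorname{supp}b^\eta=S)\le\int_{\mathbb R^S}e^{-\|y\|_{U_S}}\,dy=j!\operatorname{vol}_j(U_S).$$
Summing over $S$ gives $\mathbb P(\#\operatorname{supp}b^\eta=j)\le V_j$.

Finally, let $\eta\to0$ along a sequence. The penalised minimum is at most $\langle\xi,b\rangle$. Hence the $b^\eta$ are bounded, and each of their limit points is feasible and optimal. Thus $b^\eta\to b$ almost surely, and $\#\operatorname{supp}b\le\liminf\#\operatorname{supp}b^\eta$. Fatou's lemma completes the proof. ∎

The existence of sparse approximations is used only in the next lemma.

**Lemma 4.5 (Shattering Bound).** *Let $\rho>0$ and $s:=s(\rho)$, and let $(x,w)$ be a balanced pair of length $k$. If $B(x,w)$ shatters $T$ at scale $\gamma$, then*
$$\#T\le\max\{100(s+m),\ 15\rho k/\gamma\}.$$

*Proof.* Suppose $r:=\#T\ge100(s+m)$. Shattering forces the indices $x_t$, $t\in T$, to be distinct. For a vector $c$ supported on these indices write $z_t(c):=\rho kw_t\,c(x_t)$.

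For $y\in\{0,1\}^T$ let $a^y$ be the vector supported on these indices with $z(a^y)=y$. Balance gives $\rho\langle\tau,a^y\rangle\le\langle\tau,\mathbf 1\rangle$ for every test. Subtract from $a^y$ a $\rho$-approximation with at most $s$ non-zero entries, and call the difference $c^y$. Then $c^y$ is supported on the same indices and satisfies all the inequalities defining $K$. Moreover, $z(c^y)$ agrees with $y$ outside some set of $s$ positions.

There are $\binom rs\le2^{0.081r}$ such sets. Hence one of them, say $J$, serves for a collection $Y$ of at least $2^{0.919r}$ vectors $y$. Let $Z$ be the convex hull of $\{\pm c^y:y\in Y\}$. Every $c\in Z$ has $|z_t(c)|\le1$ for $t\in T\setminus J$.

The set $AZ$ is symmetric and convex, of dimension at most $m$. It is therefore covered by $33^m\le2^{0.051r}$ translates of $\frac1{16}AZ$. One translate contains $Ac^y$ for at least $2^{0.868r}$ vectors $y\in Y$. A Hamming ball of radius $r/4$ has at most $2^{0.812r}$ points, so two of these vectors, $y$ and $y'$, differ in more than $r/4$ positions.

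Choose $c''\in Z$ with $A(c^y-c^{y'})=\frac18Ac''$, and put $c:=c^y-c^{y'}-\frac18c''$. Then $Ac=0$, so $c\in3K$. Also
$$\sum_{t\in T}|z_t(c)|\ge\tfrac78\big(\tfrac r4-s\big)\ge\tfrac r5.$$
Take $h\in U$ realising the signs of $z(c)$ at scale $\gamma$. Then
$$3\ge\langle h,c\rangle=\frac1{\rho k}\sum_{t\in T}\frac{h(x_t)}{w_t}\,z_t(c)\ge\frac{\gamma r}{5\rho k},$$
which proves the lemma. ∎

We now use the following result [MV03, Theorem 1]. There are absolute constants $c_1,c_2>0$ with this property. Let $F\subset[-1,1]^k$ and $0<u<1$. Let $d$ be the largest size of a set $T\subset[k]$ admitting levels $(\ell_t)_{t\in T}$ such that, for each $T'\subset T$, some $g\in F$ has $g_t\ge\ell_t+c_1u$ on $T'$ and $g_t\le\ell_t$ on $T\setminus T'$. Then $F$ has a $u$-net of size at most $(2/u)^{c_2d}$ for the distance $k^{-1/2}\|\cdot\|_2$.

**Lemma 4.6 (Controlling Positions).** *There are absolute constants $\rho,\theta>0$ such that the following holds whenever*
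$$k\ge100\,(s(\rho)+m)/\theta.\tag{4.1}$$
*For each balanced pair $(x,w)$ of length $k$ there is $J\subset[k]$, with $\#J\le\delta k$, having this property. If $h,h'\in U$ satisfy $|h(x_t)-h'(x_t)|\le\delta w_t$ for all $t\in J$, then $|h(x_t)-h'(x_t)|\le4\delta w_t$ for all but at most $\delta k$ positions $t$.*

*Proof.* Put $u:=\delta^2/7$ and $\gamma:=c_1u/2$. Choose $0<\theta\le\delta^2$ with $(2/u)^{c_2\theta}\le e^{\delta^2/64}$, and put $\rho:=\gamma\theta/15$. Let $F$ be obtained from $B:=B(x,w)$ by truncating every coordinate to $[-1,1]$.

If $T$ admits levels for $F$ as above, then the same levels work for $B$. Since $B$ is symmetric and convex, it contains half the difference of the vectors associated with $T'$ and $T\setminus T'$. So $B$ shatters $T$ at scale $\gamma$, and Lemma 4.5 gives $d\le\theta k$. Hence $F$ has a $u$-net with at most $e^{\delta^2k/64}$ points.

For a net point $v$ let $D_v:=\{t:|v_t|>\delta\}$. Include each position in $J$ independently with probability $\delta/2$. If $\#D_v\ge\delta k/2$, then Chernoff's inequality gives
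$$\mathbb P\big(\#(D_v\cap J)\le\delta^2k/8\big)\le e^{-\delta^2k/32}.$$
As $\delta^2k\ge100$, these probabilities sum to less than $1/2$. Markov's inequality gives $\mathbb P(\#J>\delta k)\le1/2$. We may therefore fix $J$ so that none of these events occurs.

Suppose $g\in B$ has $|g_t|\le\delta/2$ on $J$, but $|g_t|>2\delta$ at more than $\delta k$ positions. Its truncation differs from a nearest net point $v$ by more than $\delta/2$ in at most $4u^2k/\delta^2\le\delta^2k/10$ positions. Consequently $\#D_v\ge\delta k/2$ and $\#(D_v\cap J)\le\delta^2k/10$, contrary to the choice of $J$. Applying this conclusion to $(h-h')/2\in U$ proves the lemma. ∎

**Lemma 4.7 (Maximal Products).** *Let $x\in[N]^k$.*

*(a) If $M(x)>0$, then $(x,w(x))$ is balanced.*

*(b) Let $(h_1,p_1),(h_2,p_2)\in U\times H$, and put $v_l(t):=|h_l(x_t)|+p_l(x_t)$. Then*
$$\prod_{t=1}^k\max\{v_1(t),v_2(t)\}\le8^kM(x).$$

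*(c) If $j,j'\ge1$ and $j+j'=k$, then $\Phi_j\Phi_{j'}\le8^k\Phi_k$.*

*Proof.* For (a), differentiate the logarithm of the product along the segment from $p_x$ to $p\in H$. Maximality gives
$$\sum_t\frac{p(x_t)}{w_t}\le\sum_t\frac{p_x(x_t)}{w_t}\le k.$$

For (b), let $u_1,u_2$ be independent and uniform on $[-1,1]$. Put $h:=(u_1h_1+u_2h_2)/2\in U$ and $p:=(p_1+p_2)/2\in H$. We have $\mathbb E\log|u_l+\beta|\ge-1$ for every real $\beta$. Hence, for each $t$ and $l$,
$$\mathbb E\log\big(|h(x_t)|+p(x_t)\big)\ge\log\max\Big\{\frac{|h_l(x_t)|}{2e},\frac{p_l(x_t)}2\Big\}\ge\log\frac{v_l(t)}8.$$
Take the maximum over $l$ and sum over $t$.

For (c), split $x$ into tuples $x',x''$ of lengths $j,j'$. Applying (b) to their maximising pairs gives $M(x')M(x'')\le8^kM(x)$. Now sum over $x$. ∎

The next lemma avoids a sum over scales. It bounds $\Phi_k$ in terms of $\Phi_{k/2}$, and then uses Lemma 4.7(c) in the opposite direction.

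**Lemma 4.8 (Sum of Maximal Products).** *If (4.1) holds, then $\Phi_k\le2^{35k}$.*

*Proof.* Let $j\in\{\lfloor k/2\rfloor,\lceil k/2\rceil\}$. We claim that
$$\Phi_k\le2^{16k}\Phi_j.\tag{4.2}$$

Consider $x\in[N]^k$ with $M(x)>0$. Write $w=w(x)$ and $\ell_t:=\lceil\log_2w_t\rceil$, and take $J$ from Lemma 4.6. For $t\in J$, record the intervals of the grid of mesh $\delta2^{\ell_t-1}$ that contain $h_x(x_t)$ and $p_x(x_t)$. Given $J$ and the $\ell_t$, the number of possible records is at most $(5/\delta)^{2\delta k}\le2^k$.

Choose a pair $(\hat h,\hat p)\in U\times H$ whose values at the $x_t$, $t\in J$, lie in the recorded intervals. Make this choice depend only on $J$, $x|_J$ and the intervals. The mesh is less than $\delta w_t$, and $H\subset U$. So Lemma 4.6 applies both to $h_x,\hat h$ and to $p_x,\hat p$. Outside at most $2\delta k$ positions it gives $w_t\le|\hat h(x_t)|+\hat p(x_t)+8\delta w_t$, and hence
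$$w_t\le2\big(|\hat h(x_t)|+\hat p(x_t)\big).$$
Enlarge the union of $J$ and the exceptional positions to a set $I$ of size $j$. Then
$$M(x)\le\prod_{t\in I}2^{\ell_t}\ \prod_{t\notin I}2\big(|\hat h(x_t)|+\hat p(x_t)\big).\tag{4.3}$$

We sum (4.3) in stages. First fix $J$, $I$, $x|_I$, $(\ell_t)_{t\in I}$ and the intervals. These determine $(\hat h,\hat p)$. Since $\|\hat h\|_1+\|\hat p\|_1\le3$, summing over the remaining entries of $x$ contributes at most $6^k$. Summing over the intervals contributes at most $2^k$.

Next we sum over the vectors $(\ell_t)_{t\in I}$ that occur for a given $x|_I$. Put $w':=w(x|_I)$ and $z_t:=2^{\ell_t}/w'_t$. Lemma 4.7(b), applied to $x|_I$, gives $\prod_{t\in I}\max\{1,z_t\}\le16^j$. Therefore
$$\prod_{t\in I}2^{\ell_t}\le16^{2j}\,M(x|_I)\prod_{t\in I}\min\{z_t,z_t^{-1}\}.$$
As $\ell_t$ ranges over $\mathbb Z$, the numbers $\min\{z_t,z_t^{-1}\}$ sum to at most $4$. This stage thus contributes at most $2^{10j}M(x|_I)$.

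Summing over $x|_I$ and the at most $3^k$ pairs $J\subset I$ gives $\Phi_k\le(6\cdot2\cdot2^{10}\cdot3)^k\Phi_j$, which proves (4.2).

Finally, (4.2) and Lemma 4.7(c) give
$$\Phi_k^2\le2^{32k}\,\Phi_{\lfloor k/2\rfloor}\Phi_{\lceil k/2\rceil}\le2^{35k}\,\Phi_k.$$
Since $\Phi_k$ is finite, the lemma follows. ∎

### 4.4. Proof of Main Theoretical Result

*Proof of Theorem 4.1.* Take $\rho,\theta$ from Lemma 4.6 and put $C:=\max\{1/\rho,100/\theta\}$. The function $s$ is non-increasing, so every $k\ge C(s(1/C)+m)$ satisfies (4.1).

Fix such a $k$ and $x\in[N]^k$. If $M(x)=0$, then $U_x$ lies in a union of coordinate hyperplanes and has volume zero. Otherwise let $B:=B(x,w(x))$, so that $\operatorname{vol}_k(U_x)=M(x)\operatorname{vol}_k(B)$. Lemma 4.7(b) gives
$$\prod_{t=1}^k\max\{1,|g_t|\}\le8^k\qquad\text{for every }g\in B.\tag{4.4}$$

Take $J$ from Lemma 4.6. Consider a non-empty fibre of $B$ obtained by fixing the coordinates in $J$, and choose a point $\hat g$ in it. Every $g$ in the fibre satisfies $|g_t-\hat g_t|\le4\delta$ outside some set $E\subset[k]\setminus J$ with $\#E\le\delta k$.

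Put $\psi(y):=\max\{1,|y|\}^{-2}$, which has integral $4$. By (4.4), every $g\in B$ satisfies $1\le64^k\prod_{t\in J\cup E}\psi(g_t)$. Integrate this bound over the fibre, separately for each $E$, and then over the coordinates in $J$. Since $\#J+\#E\le k/2$,
$$\operatorname{vol}_k(B)\le64^k\sum_E4^{\#J+\#E}(8\delta)^{k-\#J-\#E}\le2^{9k}(8\delta)^{k/2}=2^{-37k}.$$

Lemma 4.8 now yields $V_k\le2^{-37k}\Phi_k\le4^{-k}$. The same holds for every larger $k$, so Lemma 4.4 gives
$$\mathbb P(\#\operatorname{supp}b\ge k)\le\sum_{j\ge k}4^{-j}\le2^{-k}.\qquad∎$$

## 5. Examples

**Comparison with GRIM.** Let $X=\ell_\infty^N$, $f_i=e_i$ and $a_i=1/N$. Let $\Sigma$ consist of the coordinate functionals, and suppose $1/N\le\varepsilon<1$.

After matching $t<N$ data exactly, GRIM has at most $t+1$ features. Of these, $t$ have weight $1/N$, and one carries the remaining mass. The error is $1-(t+1)/N$. So every run with exact recombination needs at least $(1-\varepsilon)N$ features, whatever shuffles are used.

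Exponential Recombination fills the cheapest features up to weight $\varepsilon+1/N$. It uses at most $\lceil1/\varepsilon\rceil$ of them.

**Sparsifiers.** Let $Q_1,\dots,Q_N$ be positive semidefinite $n\times n$ matrices. Take the relative-error tests given by the data $\sigma(i)=z^{\top}Q_iz$ for $z\in\mathbb R^n$. Every non-negative combination of the $Q_i$ has a $(1\pm\varepsilon)$-approximation using $O(n/\varepsilon^2)$ of its terms [BSS12, CHS16]. Thus $s(1/C)=O(n/\varepsilon^2)$. By Theorem 4.1, the solution of
$$\min_{b\ge0}\ \sum_i\xi_ib_i\qquad\text{subject to}\qquad(1-\varepsilon)\sum_iQ_i\preceq\sum_ib_iQ_i\preceq(1+\varepsilon)\sum_iQ_i$$
has $O(n/\varepsilon^2)$ non-zero entries, except with probability at most $2^{-n/\varepsilon^2}$. No leverage scores are computed. For graph Laplacians, one may also prescribe all $n$ weighted degrees exactly without changing this order.

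The same argument applies to the data $\sigma(i)=|\langle y_i,z\rangle|$ with $y_i,z\in\mathbb R^n$, for which $s(1/C)=O(n/\varepsilon^2)$ by [RR26, Theorem 1]. Here the program has very many constraints, and we do not claim that it can be solved in polynomial time.

**Kernel quadrature.** This is the second task considered in [LM22]. Lemma 4.4 alone gives explicit constants for it.

**Proposition 5.1 (Kernel Quadrature).** *Let $X$ be a Hilbert space, let $\Sigma$ be the unit ball of $X^*$, and let $\sum_ia_i=1$. Denote by $\lambda_1,\lambda_2,\dots$ the eigenvalues of $\sum_ia_i(f_i-\varphi)\otimes(f_i-\varphi)$. With the absolute-error tests and $m=0$, Exponential Recombination returns convex weights with $\|\varphi-\sum_ib_if_i\|\le\varepsilon$ and*
$$\mathbb E\,\#\operatorname{supp}b\le6+\frac12\sum_j\log_2\Big(1+\frac{16\pi\lambda_j}{\varepsilon^2}\Big).$$

*Proof.* Put $y_i:=f_i-\varphi$. After the rescaling of Section 4.1,
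$$K=\Big\{c:\sum_ia_ic_i=0,\ \Big\|\sum_ia_ic_iy_i\Big\|\le\varepsilon\Big\}.$$
Every $h\in U$ vanishes on the largest subspace contained in $K$. Hence $h(i)=a_i(\langle v,y_i\rangle+\kappa)$ for some $v\in\operatorname{Span}\{y_i\}$ and $\kappa\in\mathbb R$.

Since $\sum_ia_iy_i=0$, every vector in this span has the form $\sum_ia_ic_iy_i$ with $\sum_ia_ic_i=0$. It follows that $\|v\|\le1/\varepsilon$. Also $|\kappa|=|\sum_ih(i)|\le2$. So $h(i)=a_i\langle v',Y_i\rangle$ for some $v'$ with $\|v'\|\le1$, where $Y_i:=(\sqrt2\,y_i/\varepsilon,\sqrt8)\in X\oplus\mathbb R$.

Let $\omega_k$ be the volume of the Euclidean unit ball in $\mathbb R^k$. Then
$$\operatorname{vol}_k(U_x)\le\omega_k\,\Big(\det\big(\langle Y_{x_t},Y_{x_{t'}}\rangle\big)_{t,t'\le k}\Big)^{1/2}\prod_ta_{x_t}.$$
The operator $\sum_ia_iY_i\otimes Y_i$ has eigenvalues $8$ and $2\lambda_j/\varepsilon^2$. Let $e_k$ be their $k$-th elementary symmetric function. Jensen's inequality and the Cauchy–Binet formula give $V_k^2\le\omega_k^2\,k!\,e_k\le(2\pi)^ke_k$. Moreover,
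$$(8\pi)^ke_k\le(1+64\pi)\prod_j\big(1+16\pi\lambda_j/\varepsilon^2\big).$$
Writing $D$ for half the sum in the statement, we obtain $V_k\le2^{4+D-k}$. Lemma 4.4 gives $\mathbb P(\#\operatorname{supp}b\ge k)\le\min\{1,2^{5+D-k}\}$. The sum of these bounds over $k\ge1$ is at most $6+D$. ∎

If $\lambda_j=O(j^{-2\alpha})$ with $\alpha>1/2$, this gives $O(\varepsilon^{-1/\alpha})$ nodes as $\varepsilon\to0$. That is the optimal order under this assumption. It was obtained for positive weights in [NSU26], by sampling from a Lewis density and then compressing. Here it comes from one second-order cone program, with no eigenfunctions computed.
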